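\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\tilde}[1]{\widetilde{#1}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{The Direction of Time in the Copula of a Time-Changed Brownian Motion: Rigidity and Sharp Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given its clock $T$, a time-changed Brownian motion has symmetric bivariate copulas. We show that the unconditional copula at times $s<t$ is symmetric only when $T_s/T_t$ is constant, and that otherwise it determines which observation came first. For clock increments bounded away from zero and infinity, the least asymmetry compatible with $\Var(T_s/T_t)\geq\varepsilon$ is $\exp(-\Theta(1/\varepsilon))$. Consequently, the minimax separation rate for recovering the direction of time from $n$ pairs with unknown margins is $1/\log n$.
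\end{abstract}

\section{Introduction}

By Sklar's Theorem, if a process $X$ has continuous marginal distribution functions $F_t$, then for $s<t$ there is exactly one copula $\Gamma$ with
\[
\P(X_s\leq x,X_t\leq y)=\Gamma(F_s(x),F_t(y)),\quad x,y\in\R.
\]
It carries the information that survives when each observation is read on its own unknown increasing scale. Reversing the order of the observations replaces $\Gamma$ by $\Gamma^\top(u,v):=\Gamma(v,u)$.

Copulas of this temporal kind go back to \cite{DNO}, where the copula of Brownian motion is computed. Sauri and Zinn \cite{SZ} consider a Brownian motion run on an independent clock, $X_t=W_{T_t}$, and estimate its copula \emph{conditionally on the clock} from high-frequency data. That copula is Gaussian with correlation $\sqrt{T_s/T_t}$. It is symmetric for every realization of the clock, so it does not distinguish the past from the future. We ask whether the unconditional copula does.

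Related questions have been answered in other models. For stationary Markov chains, reversibility amounts to symmetry of the copula \cite{BS}, which can be tested by the methods of \cite{GNQ}. Reversibility of linear time series is studied in \cite{Weiss}, time inversion of Markov processes in \cite{Lawi}, and identification within the (symmetric) elliptical copulas in \cite{DF}. The closest result known to us is due to Zhang and Hyv\"arinen \cite{ZH}. Under smoothness assumptions, they list the laws that admit, in both directions, an additive noise representation up to unknown transformations of the coordinates. Their argument needs the noise to be independent of the cause. In our setting this means that $T_t-T_s$ is independent of $T_s$, which rules out the usual stochastic volatility models. The location-scale models of \cite{Immer} allow the size of the noise to depend on the cause, but not its shape, and they do not allow an unknown transformation of the effect.

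Here we answer the question for arbitrary clocks, with no moment, smoothness or independence condition on their increments. Unless $T_s/T_t$ is constant, $\Gamma^\top$ differs from $\Gamma$, and even from the copula of every other time-changed Brownian motion. We then determine how small the difference can be. For clock increments in a compact subinterval of $(0,\infty)$ it is at least $\exp(-C/\Var(T_s/T_t))$, and an explicit family of clocks attains this bound up to the value of $C$. The number of pairs needed to recover the direction of time is therefore exponential in $1/\Var(T_s/T_t)$ in the worst case. When the observations are not distorted, a quadratic number suffices.

Two ideas are borrowed. Our almost reversible clocks are built on the integrable map of McMillan \cite{McM}; see also \cite{Suris}. The use of entire functions on a disc of radius $\sqrt{\log(1/\delta)}$, where $\delta$ is a Kolmogorov distance, comes from Sapogov's work on the stability of Cram\'er's theorem; see \cite{LO}.

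Section \ref{sec:background} fixes the notation and states the classical inequalities that we need. The results are in Section \ref{sec:results} and their proofs in Section \ref{sec:proofs}.

\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the supremum norm, $\Phi$ for the standard normal distribution function, and $\varphi_A$ for the centered normal density with variance $A$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Conditional and unconditional copulas}

Fix $0<s<t$. A \emph{time-changed Brownian motion} is a process $X=W_T$, where $W$ is a standard Brownian motion and the clock $T$ is finite, non-negative, non-decreasing and independent of $W$. We always assume $\P(T_s>0)=1$, and put
\[
A:=T_s,\qquad B:=T_t-T_s.
\]
Given $T$, the copula of $(X_s,X_t)$ is the Gaussian copula $\psi(T_s,T_t;\cdot,\cdot)$ with correlation $\sqrt{T_s/T_t}$. The unconditional copula is
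\[
\Gamma(u,v)=\E\,\psi\Big(T_s,T_t;\Phi\big(F_s^{-1}(u)/\sqrt{T_s}\big),\Phi\big(F_t^{-1}(v)/\sqrt{T_t}\big)\Big).
\]
It depends only on the law of $(A,B)$. Every law on $(0,\infty)\times[0,\infty)$ arises from a continuous, piecewise linear clock. If $B>0$ a.s., then $(X_s,X_t)$ has the density
\begin{equation}\label{eq:p}
p(x,y)=\int e^{-(ax^2+b(y-x)^2)/2}\,d\nu,\qquad
\nu(da,db):=\frac{\sqrt{ab}}{2\pi}\,\P(A^{-1}\in da,B^{-1}\in db).
\end{equation}
The measure $\nu$ may be infinite, but its Laplace transform is finite on $(0,\infty)^2$. Hence $p$ is positive and real analytic on $\{x\neq0,\,y\neq x\}$.

For $K>1$, let $\mathcal M_K$ be the class of time-changed Brownian motions with $A,B\in[1/K,K]$ a.s.

\subsection{Comparing two directions}

Let $\tilde X$ be a second time-changed Brownian motion. All objects associated with it carry a tilde. The functions
\[
g:=F_s^{-1}\circ\tilde F_t,\qquad f:=\tilde F_s^{-1}\circ F_t
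\]
are odd increasing homeomorphisms of $\R$. Away from $0$ they are real analytic with positive derivative. The vectors
\[
\xi:=(g^{-1}(X_s),X_t),\qquad \tilde\xi:=(\tilde X_t,f^{-1}(\tilde X_s))
\]
have the same margins, and their copulas are $\Gamma$ and $\tilde\Gamma^\top$. So the difference $\Delta$ of their distribution functions satisfies $\|\Delta\|=\|\Gamma^\top-\tilde\Gamma\|$. Interchanging $X$ and $\tilde X$ preserves this number and interchanges $f$ and $g$. When $B,\tilde B>0$ a.s., the densities of $\xi$ and $\tilde\xi$ are
\begin{equation}\label{eq:H}
H(z,y)=g'(z)\,p(g(z),y),\qquad \tilde H(z,y)=f'(y)\,\tilde p(f(y),z).
\end{equation}

\subsection{Three classical inequalities}

\begin{itemize}
\item[(I)] \emph{Interpolation} \cite{Nir}. Let $\phi$ be smooth on a unit cube in $\R^d$ and let $0<\eta\leq1$. If $|\phi|\leq\eta M$ and all derivatives of order $m$ are bounded by $M$, then those of order $j<m$ are bounded by $C_{m,d}\,\eta^{1-j/m}M$.

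\item[(II)] \emph{Two-constants theorem} \cite[Section 4.3]{Ran}, applied to half-discs. There is an absolute $\vartheta>0$ with the following property. Let $\phi$ be entire and $0<\eta\leq1$. If $|\phi|\leq M$ on $\{|z|\leq2\varrho\}$ and $|\phi|\leq\eta M$ on $[-2\varrho,2\varrho]$, then $|\phi|\leq\eta^\vartheta M$ on $\{|z|\leq\varrho\}$.

\item[(III)] \emph{Cartan's estimate} \cite[Chapter I, Theorem 11]{Levin}. Let $\phi$ be entire, $\phi(0)\neq0$, $\varrho>0$ and $0<\eta\leq1/2$. There are finitely many open discs, with radii summing to at most $\eta\varrho$, outside of which
\[
\log\Big|\frac{\phi(z)}{\phi(0)}\Big|\geq-C\log(1/\eta)\,\log\max_{|w|\leq2e\varrho}\Big|\frac{\phi(w)}{\phi(0)}\Big|,\qquad |z|\leq\varrho,
\]
with $C$ absolute. The discs may be taken to have disjoint closures, since two discs that touch lie in one whose radius is at most the sum of their radii.
\end{itemize}

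\section{The direction of time in the copula of $X$}\label{sec:results}

We begin with the exact result, which holds for all clocks.

\begin{theorem}\label{thm:rigid}
For a time-changed Brownian motion $X$ the following are equivalent:
\begin{itemize}
\item[(i)] $T_s/T_t$ is a.s.\ constant, that is, the conditional copula is not random;
\item[(ii)] $\Gamma^\top=\Gamma$;
\item[(iii)] $\Gamma^\top=\tilde\Gamma$ for some time-changed Brownian motion $\tilde X$.
\end{itemize}
\end{theorem}

For example, take the integrated Cox--Ingersoll--Ross clock used in the simulations of \cite{SZ}. Given the volatility up to time $s$, the increment $T_t-T_s$ is non-degenerate. Hence $\Gamma$ is asymmetric for all $0<s<t$.

At the level of processes, the only reversible case is the one explained by Brownian time inversion.

\begin{corollary}\label{cor:process}
Let $0<t_0<t_1$ and $\P(T_{t_0}>0)=1$. The process $(X_{t_0+t_1-r})_{r\in[t_0,t_1]}$ has the finite-dimensional copulas of a time-changed Brownian motion if and only if there is a deterministic function $\kappa$ such that $T_r=\kappa(r)T_{t_0}$ a.s.\ for each $r\in[t_0,t_1]$.
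\end{corollary}

Next we quantify Theorem \ref{thm:rigid}, measuring the failure of (i) by a variance.

\begin{theorem}\label{thm:stable}
For every $K>1$ there is $C>0$ such that, for all $X,\tilde X\in\mathcal M_K$ with $\Var(T_s/T_t)>0$,
\[
\|\Gamma^\top-\tilde\Gamma\|\geq\exp\Big(-\frac{C}{\Var(T_s/T_t)}\Big).
\]
\end{theorem}

One might expect a power of the variance on the right-hand side. However, only the constant $C$ can be improved, even when $\tilde X=X$.

\begin{theorem}\label{thm:sharp}
For every $K>1$ there are $c,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\leq\varepsilon_0$ there exist $X\in\mathcal M_K$ with $\Var(T_s/T_t)\geq\varepsilon$, and continuous strictly increasing functions $\phi_1,\phi_2$, such that the total variation distance between the laws of
\[
(\phi_1(X_s),\phi_2(X_t))\quad\text{and}\quad(\phi_2(X_t),\phi_1(X_s))
\]
is at most $e^{-c/\varepsilon}$. Moreover, $\|\Gamma^\top-\Gamma\|\leq3e^{-c/\varepsilon}$.
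\end{theorem}

\subsection{Recovering the direction from data}

Suppose that we observe $n$ independent copies of either $(\phi_1(X_s),\phi_2(X_t))$ or $(\phi_2(X_t),\phi_1(X_s))$, and must decide which. The continuous strictly increasing functions $\phi_1,\phi_2$ are unknown. Of $X$ we know only that $X\in\mathcal M_K$ and $\Var(T_s/T_t)\geq\varepsilon$. Let $\mathcal R_n(\varepsilon)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

\begin{corollary}\label{cor:test}
For every $K>1$ there are $0<c<C$ such that, as $n\to\infty$,
\[
\mathcal R_n(C/\log n)\to0\qquad\text{and}\qquad\mathcal R_n(c/\log n)\to1.
\]
\end{corollary}

The logarithmic rate is caused by the unknown distortions. To see this, suppose that $\phi_1,\phi_2$ are known to be linear. Let $U,V$ be $X_s,X_t$ scaled to unit variance, and let $\cos\theta$, with $\theta\in(0,\pi/2)$, be their correlation. Then $V-e^{i\theta}U=\sin\theta\,((X_t-X_s)/\sqrt{\E B}-iU)$, and $U-e^{i\theta}V$ is $-e^{i\theta}$ times its complex conjugate. Conditioning on the clock gives
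\[
\operatorname{Re}\E\big[(V-e^{i\theta}U)^4-(U-e^{i\theta}V)^4\big]
=3\sin^4\theta\,(1-\cos4\theta)\,\E\Big(\frac{A}{\E A}-\frac{B}{\E B}\Big)^2 .
\]
On $\mathcal M_K$ the right-hand side is at least $c\Var(T_s/T_t)$. The left-hand side is a smooth function of moments of order at most four, and it changes sign when the coordinates are interchanged. So the sign of its empirical version recovers the direction as soon as $\varepsilon\sqrt n\to\infty$.

\section{Proofs}\label{sec:proofs}

We start with four lemmas. The first two serve for Theorem \ref{thm:rigid}, the third for Theorem \ref{thm:stable} and the last for Theorem \ref{thm:sharp}. When $\tilde B>0$ a.s., define for $x>0$
\[
\big(P_0(x),P_1(x),P_2(x)\big):=\int\Big(1,\,b,\,\frac{b}{a+b}\Big)e^{-(a+b)x^2/2}\,d\tilde\nu .
\]
These functions are finite and positive, they decrease to $0$, and $P_2'(x)=-xP_1(x)$.

\begin{lemma}\label{lem:axis}
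Assume that $B,\tilde B>0$ a.s.\ and $\Gamma^\top=\tilde\Gamma$. Then $g$ and $f$ are analytic at $0$, with $\gamma:=g'(0)>0$ and $\tilde\gamma:=f'(0)>0$. The function $Q(y):=\int e^{-by^2/2}d\nu$ is finite for $y>0$. With $\mu:=-Q'/Q$ and $x=f(y)$,
\begin{equation}\label{eq:axis}
\tilde H(0,y)=f'(y)P_0(x)=\gamma Q(y),\qquad
\frac{xP_1(x)}{P_0(x)}=\gamma\mu(y),\qquad
\frac{P_2(x)}{P_0(x)}=\gamma f'(y).
\end{equation}
In particular $f'\leq1/\gamma$, and likewise $g'\leq1/\tilde\gamma$.
\end{lemma}

\begin{proof}
The function $\tilde H$ is analytic on $\mathcal O:=\{(z,y):y>0,\,z<f(y)\}$, and $H=\tilde H$ wherever both are continuous. Thus
\begin{equation}\label{eq:key}
\tilde H(z,y+g(z))=g'(z)\int e^{-(ag(z)^2+by^2)/2}\,d\nu
\end{equation}
whenever $z\neq0$, $y>0$ and $(z,y+g(z))\in\mathcal O$. The last condition holds for fixed $y>0$ and small $z$, and also for fixed $z$ and large $y$. The right-hand side is even in $z$, so in both situations
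\begin{equation}\label{eq:even}
\tilde H(z,y+g(z))=\tilde H(-z,y-g(z)).
\end{equation}
From \eqref{eq:p} and \eqref{eq:H},
\begin{equation}\label{eq:Hz}
\tilde H(0,y)=f'(y)P_0(x),\qquad
\partial_z\tilde H(0,y)=f'(y)xP_1(x)=-\frac{d}{dy}P_2(f(y))>0.
\end{equation}
We have $\int_1^\infty xP_0(x)dx\leq\int(a+b)^{-1}d\tilde\nu\leq1/(4\pi)$. Hence the positive function $\tilde H(0,\cdot)$ is integrable at infinity, and $\partial_y\tilde H(0,y_0)\neq0$ for some $y_0>0$. Apply the analytic implicit function theorem at the origin to
\[
(z,w)\mapsto\tilde H(z,y_0+w)-\tilde H(-z,y_0-w).
\]
By \eqref{eq:even} and the continuity of $g$, it shows that $g$ is analytic at $0$.

Differentiating \eqref{eq:even} at $z=0$ now gives
\[
\partial_z\tilde H(0,y)+\gamma\,\partial_y\tilde H(0,y)=0,\qquad y>0.
\]
By \eqref{eq:Hz} this forces $\gamma\neq0$, so $\gamma>0$. Letting $z\to0$ in \eqref{eq:key}, monotone convergence yields $\tilde H(0,y)=\gamma Q(y)$. Therefore $\partial_z\tilde H(0,y)=-\gamma^2Q'(y)$. Dividing by $\tilde H(0,y)$ gives the second identity in \eqref{eq:axis}. Integrating over $(y,\infty)$ instead gives $P_2(x)=\gamma^2Q(y)$, and hence the third. The remaining assertions follow from $P_2\leq P_0$ and by interchanging $X$ and $\tilde X$.
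\end{proof}

\begin{lemma}\label{lem:linear}
Under the assumptions of Lemma \ref{lem:axis}, $g$ and $f$ are linear.
\end{lemma}

\begin{proof}
Put $D(z):=g(z)-\gamma z$. We show that $D=0$ by letting $y\to\infty$ in \eqref{eq:key} along a suitable sequence. Call a sequence $y_k\to\infty$ \emph{flat} for a positive function $\phi$ if $\phi(y_k+w)/\phi(y_k)\to1$ locally uniformly in $w\in\R$.

\emph{Step 1: a flat sequence for $\mu$.} The function $\phi(y)=\mu(y)/y$ is positive. It is non-increasing because Laplace transforms are log-convex. Since $Q(y)\to0$, we have $\int_1^\infty\mu=\infty$, so $\phi$ does not decay exponentially. For each $k\geq2$ there is therefore $y_k\geq k^2$ with $\phi(y_k+k)\geq(1-1/k)\phi(y_k-k)$. This sequence is flat for $\phi$, and hence for $\mu$. Passing to a subsequence, we may assume that $\mu(y_k)\to\mu_\infty\in[0,\infty]$.

\emph{Step 2: an inequality for $g'$.} For $x=f(y)$ and $z<x$ let
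\[
M_y(z):=\frac{\tilde H(z,y)}{\tilde H(0,y)}=\frac1{P_0(x)}\int e^{b(xz-z^2/2)}e^{-(a+b)x^2/2}\,d\tilde\nu .
\]
Jensen's inequality and \eqref{eq:axis} give
\begin{equation}\label{eq:jensen}
\log M_y(z)\geq\gamma\mu(y)\Big(z-\frac{z^2}{2f(y)}\Big).
\end{equation}
For fixed $z\neq0$ and large $y$, set
\[
\Xi_y(z):=\log\frac{\tilde H(z,y+g(z))}{\gamma Q(y)}=-\int_y^{y+g(z)}\mu(w)\,dw+\log M_{y+g(z)}(z).
\]
By \eqref{eq:key}, $\Xi_y(z)=\Xi_y(-z)\leq\log(g'(z)/\gamma)$. By \eqref{eq:jensen} and flatness, $\Xi_{y_k}(\pm z)\geq\mu(y_k)(\mp D(z)+o(1))$. Consequently
\begin{equation}\label{eq:gprime}
\log\frac{g'(z)}{\gamma}\geq\mu(y_k)\big(|D(z)|+o(1)\big),\qquad k\to\infty.
\end{equation}
If $\mu_\infty=\infty$, this gives $D=0$. If $0<\mu_\infty<\infty$, then $D$ is bounded because $g'\leq1/\tilde\gamma$, and also $D'\geq\gamma\mu_\infty|D|$. An odd function with these two properties vanishes, since it would grow exponentially after any point where it is positive. If $\mu_\infty=0$, then \eqref{eq:gprime} still gives $g'\geq\gamma$.

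Thus $g'\geq\gamma$ in every case. Interchanging $X$ and $\tilde X$, and using Lemma \ref{lem:axis}, we obtain
\begin{equation}\label{eq:bilip}
\tilde\gamma\leq f'\leq1/\gamma .
\end{equation}

\emph{Step 3: the case $\mu_\infty=0$.} Now $(y_k)$ is flat for $Q$ as well, and for $f$ by \eqref{eq:bilip}. Choose integers $\ell_k\to\infty$ so slowly that the ratios defining flatness for $\mu$, $Q$ and $f$ tend to $1$ uniformly in $|w|\leq2\ell_k^2$. By \eqref{eq:axis},
\[
P_1\circ f=\frac{\gamma^2\mu Q}{ff'} .
\]
In view of \eqref{eq:bilip}, the monotone function $\log(P_1\circ f)$ has bounded oscillation on $[y_k,y_k+2\ell_k^2]$. Divide this interval into $\ell_k$ equal parts. On one of them the oscillation is $O(1/\ell_k)$, and we replace $y_k$ by its midpoint. The new sequence is flat for both $\mu$ and $P_1\circ f$, and still $\mu(y_k)\to0$.

Let $y=y_k+O(1)$ and $x=f(y)$. Since $f'\geq\tilde\gamma$, we have $P_1(x-w)/P_1(x)\to1$ locally uniformly in $w$. Furthermore,
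\[
M_y'(w)=\frac{x-w}{P_0(x)}\int b\,e^{-(ax^2+b(x-w)^2)/2}\,d\tilde\nu ,
\]
and the integral lies between $P_1(x)$ and $P_1(x-w)$. By \eqref{eq:axis}, $M_y'(w)=\gamma\mu(y_k)(1+o(1))$ locally uniformly in $w$. As $M_y(0)=1$ and $\mu(y_k)\to0$, it follows that $\Xi_{y_k}(z)/\mu(y_k)\to-D(z)$. The functions $\Xi_{y_k}$ are even and $D$ is odd, so $D=0$.

Hence $g$ is linear in all cases, and by symmetry so is $f$.
\end{proof}

The next lemma is a stable form of the following observation. If $h$ is meromorphic and $e^{2\lambda h}$ is a quotient of entire functions of $(\lambda,z)$ with Gaussian growth, then $h$ is affine.

\begin{lemma}\label{lem:entire}
Let $G_\lambda$, $\lambda\in\R$, be entire functions with
\begin{equation}\label{eq:growth}
|G_\lambda(z)|\leq C_0e^{C_0(\lambda^2+|z|^2)},\qquad|G_\lambda(0)|\geq1/C_0,
\end{equation}
and let $h$ be a meromorphic function such that $hG_0$ is entire. Put
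\[
\Pi_\lambda:=G_0^2G_\lambda G_{-\lambda},\qquad
\Lambda_\lambda:=\frac{G_\lambda'}{G_\lambda}-\frac{G_{-\lambda}'}{G_{-\lambda}},\qquad
E_\lambda:=\Pi_\lambda(\Lambda_\lambda-2\lambda h').
\]
There is $C_1$, depending only on $C_0$, with the following property. If $R\geq1$ and $|E_\lambda(z)|\leq e^{-C_1R^2}$ for $0<\lambda\leq R$ and $|z|\leq4R$, then
\[
|h'''(0)|+|h^{(5)}(0)|\leq C_1R^{-2}.
\]
\end{lemma}

\begin{proof}
Constants depend only on $C_0$. By \eqref{eq:growth} and Cauchy's estimate, there is a constant $r_*\in(0,1]$ such that $G_0$ has no zero in $\{|z|\leq2r_*\}$. Choose an integer $J\geq0$ with $r_*/2<2^{-J}R\leq r_*$, and set
\[
r_j:=2^{j-J}R,\qquad\eta_j:=\tfrac1{10}(r_j/R)^3,\qquad0\leq j\leq J.
\]
By Jensen's formula, for $\varrho\geq r_j$ the functions $G_{\pm r_j}$ have at most $C\varrho^2$ zeros in $\{|z|\leq\varrho\}$, counted with multiplicity.

Apply (III) to $\Pi_{r_j}$ with $\varrho=4r_j$ and $\eta=\eta_j/4$. We obtain a family $\mathcal D_j$ of discs with disjoint closures and total radius at most $\eta_jr_j$. Outside these discs, for $|z|\leq4r_j$,
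\[
\log|\Pi_{r_j}(z)|\geq-Cr_j^2\log(4/\eta_j)\geq-CR^2 .
\]
If $C_1$ is large enough, then on the same set
\begin{equation}\label{eq:hprime}
\Big|h'-\frac{\Lambda_{r_j}}{2r_j}\Big|\leq R^{-3}.
\end{equation}
The diameters of the discs in $\mathcal D_j\cup\mathcal D_{j-1}$, where $\mathcal D_{-1}=\emptyset$, sum to less than $r_j$. So there is a circle $\mathcal C_j$ centered at $0$, with radius in $(r_j,2r_j)$, that avoids their closures. Fix $k\in\{3,5\}$ and let
\[
S_j:=\frac1{2\pi i}\oint_{\mathcal C_j}h'(z)z^{-k}\,dz .
\]
Then $S_0=h^{(k)}(0)/(k-1)!$.

The poles of $h$ between $\mathcal C_j$ and $\mathcal C_{j+1}$ are zeros of $\Pi_{r_j}$. They therefore lie in discs $U\in\mathcal D_j$ contained in that annulus. Let $z_U$ be the center of such a disc. Since $h$ is single-valued, $\oint_{\partial U}h'(z)\,dz=0$, and so
\[
S_{j+1}-S_j=\sum_U\frac1{2\pi i}\oint_{\partial U}h'(z)\,(z^{-k}-z_U^{-k})\,dz .
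\]
On $\overline U$ we have $|z^{-k}-z_U^{-k}|\leq k\eta_jr_j^{-k}$. Replace $h'$ by $\Lambda_{r_j}/(2r_j)$. By \eqref{eq:hprime}, the total error is at most $C\eta_jr_j^{1-k}$. The poles of $\Lambda_{r_j}$ are simple, and the absolute values of its residues in the annulus sum to at most $Cr_j^2$. Thus
\[
|S_{j+1}-S_j|\leq C\eta_jr_j^{1-k}\leq Cr_jR^{-3}.
\]
Summing over $j$ gives $|S_J-S_0|\leq CR^{-2}$.

It remains to bound $S_J$. For $G=G_{\pm R}$, Hadamard's factorization gives
\[
\frac{G'(z)}{G(z)}=c_1+c_2z+\sum_\zeta\Big(\frac1{z-\zeta}+\frac1\zeta+\frac z{\zeta^2}\Big),
\]
where $c_1,c_2\in\mathbb C$ and $\zeta$ runs over the zeros of $G$. Since $k\geq3$,
\[
\frac1{2\pi i}\oint_{\mathcal C_J}\frac{G'(z)}{G(z)}z^{-k}\,dz=-\sum_{\zeta\text{ outside }\mathcal C_J}\zeta^{-k}=O(R^{2-k})
\]
by the bound on the number of zeros. With \eqref{eq:hprime} we get $|S_J|\leq CR^{1-k}\leq CR^{-2}$.
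\end{proof}

For the last lemma put
\[
g_0(z):=\frac{z}{\sqrt2\,(1-z^2)},\qquad I(z,y):=z^2+y^2-\sqrt2\,zy-z^2y^2 .
\]
The function $g_0$ is an increasing bijection from $(-1,1)$ to $\R$. The symmetric polynomial $I$ is the invariant of McMillan's map $(z,y)\mapsto(y,2g_0(y)-z)$. For $N\geq1$ define a measure on $\{(\tau,b):\tau>0,\,b\in\R\}$ by
\[
\Q_N(d\tau,db):=\frac{N}{4\pi\sqrt\tau}\,e^{-N\mathcal J(\tau,b)}\,d\tau\,db,\qquad
\mathcal J(\tau,b):=\frac{(b-1)^2}{2}+\frac{(\tau-b^2)^2}{8\tau}.
\]

\begin{lemma}\label{lem:mcmillan}
Let $a:=\tau+b^2-b$. For $|z|<1$ and $y\in\R$, put $\alpha=g_0(z)^2$, $\beta=(y-g_0(z))^2$ and $I=I(z,y)$. Then
\[
m_N(\alpha,\beta):=\int e^{-N(a\alpha+b\beta)}\,d\Q_N=\frac{e^{-N(I-I^2/2)}}{\sqrt2\,g_0'(z)} .
\]
In particular, $\Q_N$ is a probability measure.
\end{lemma}

\begin{proof}
With $w=1/(1-z^2)$, direct calculation gives
\[
2\alpha=w^2-w,\qquad\beta-\alpha=wI-w+1,\qquad\sqrt2\,g_0'(z)=w(2w-1).
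\]
The terms of $a\alpha+b\beta+\mathcal J$ that contain $\tau$ are $(2w-1)^2\tau/8+b^4/(8\tau)$, and
\[
\int_0^\infty\exp\Big(-\frac{N(2w-1)^2\tau}{8}-\frac{Nb^4}{8\tau}\Big)\frac{d\tau}{\sqrt\tau}
=\frac{\sqrt{8\pi/N}}{2w-1}\,e^{-N(2w-1)b^2/4}.
\]
After this integration, the exponent is $-N$ times
\[
\frac{(2w-1)b^2}{4}-\frac{b^2}{4}+b^2\alpha+b(\beta-\alpha)+\frac{(b-1)^2}{2}=\frac{(bw-1)^2}{2}+bwI .
\]
The integral over $b$ equals $w^{-1}\sqrt{2\pi/N}\,e^{-N(I-I^2/2)}$. Multiplying the factors proves the formula, and $z=y=0$ gives total mass one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If $T_s=rT_t$ for a constant $r$, then $(X_s/\sqrt r,X_t)$ is conditionally Gaussian with equal variances, and hence exchangeable. So (i) implies (ii), which clearly implies (iii). Assume (iii), so that $\xi$ and $\tilde\xi$ have the same law.

The singular part of the law of $\xi$ has mass $\P(B=0)$. If this is positive, its support is the graph $\{y=g(z)\}$. The same holds for $\tilde\xi$ with $\tilde B$ and $\{z=f(y)\}$. Thus $\P(B=0)=\P(\tilde B=0)$, and $f=g^{-1}$ if this probability is positive. For $y>0$, however,
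\[
f(y)=\tilde F_s^{-1}(F_t(y))\leq\tilde F_t^{-1}(F_t(y))\leq\tilde F_t^{-1}(F_s(y))=g^{-1}(y),
\]
and the second inequality is strict unless $B=0$ a.s. In that case (i) holds. We may therefore assume that $B,\tilde B>0$ a.s.

By Lemma \ref{lem:linear} and the last identity in \eqref{eq:axis}, $r:=\gamma\tilde\gamma$ lies in $(0,1)$, and
\begin{equation}\label{eq:linearlaw}
(\tilde X_s,\tilde X_t-\tilde X_s)\overset{d}{=}\big(\tilde\gamma X_t,(X_s-rX_t)/\gamma\big).
\end{equation}
Write $r=\cos^2\theta_0$ with $0<\theta_0<\pi/2$, and put $U=X_s/\cos\theta_0$ and $V=(X_t-X_s)/\sin\theta_0$. Conditioning on the clock,
\[
\chi(\theta):=\E e^{i(U\cos\theta+V\sin\theta)}=\E e^{-\Sigma_+-\Sigma_-\cos2\theta},\qquad
\Sigma_\pm:=\frac14\Big(\frac Ar\pm\frac B{1-r}\Big).
\]
On the other hand,
\[
U\cos\theta_0+V\sin\theta_0=X_t,\qquad U\sin\theta_0-V\cos\theta_0=\frac{X_s-rX_t}{\sin\theta_0\cos\theta_0}.
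\]
By \eqref{eq:linearlaw}, the law of this pair is also a mixture of centered Gaussian laws with diagonal covariance. Hence
\[
\chi(\theta)=\E e^{-\tilde\Sigma_+-\tilde\Sigma_-\cos2(\theta-\theta_0)}
\]
for some random variables with $|\tilde\Sigma_-|\leq\tilde\Sigma_+$. Integrating both expressions against $e^{4i\theta}$ over $[0,2\pi]$, we find
\[
\E\big[e^{-\Sigma_+}\mathrm I_2(\Sigma_-)\big]=e^{4i\theta_0}\,\E\big[e^{-\tilde\Sigma_+}\mathrm I_2(\tilde\Sigma_-)\big],
\]
where $\mathrm I_2(x)=\sum_{j\geq0}(x/2)^{2j+2}/(j!(j+2)!)$ is the modified Bessel function. Both expectations are non-negative and $e^{4i\theta_0}\neq1$, so both vanish. Thus $\Sigma_-=0$ a.s., which means that $T_s/T_t=r$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:process}]
Necessity follows from Theorem \ref{thm:rigid} applied to the times $t_0<r$. For sufficiency, write $r'=t_0+t_1-r$. Given $T_{t_0}$, the process $X_{r'}/\kappa(r')$, $r\in[t_0,t_1]$, is centered Gaussian. Its covariance at times $r_1\leq r_2$ is $T_{t_0}/\kappa(r_1')$. It therefore has the finite-dimensional laws of a Brownian motion run on the independent clock $r\mapsto T_{t_0}/\kappa(r')$.
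\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Constants depend only on $K$. Let $\delta=\|\Gamma^\top-\tilde\Gamma\|$, which is positive by Theorem \ref{thm:rigid}, and let $L=\log(1/\delta)$. We must show that $\Var(T_s/T_t)\leq C/L$, and may assume that $L$ is large.

Comparison of Gaussian tails gives $c|z|\leq|g(z)|\leq C|z|$. Also $g'=\tilde F_t'/(F_s'\circ g)$ and $F_s'(x)\geq ce^{-Kx^2/2}$, while the marginal distribution functions have bounded derivatives of each order. By induction,
\begin{equation}\label{eq:gder}
|g^{(j)}(z)|\leq Ce^{Cz^2},\qquad z\in\R,\quad 0\leq j\leq7 .
\end{equation}
The same bounds hold for $f$. In particular, $\gamma:=g'(0)$ and $\tilde\gamma:=f'(0)$ lie in $[c,C]$.

\emph{Step 1: two families of transforms.} Let $Y=f^{-1}(\tilde X_s)$, which has the law of $X_t$. For real $\lambda$ define
\begin{align*}
G_\lambda(z)&:=\int e^{\lambda y}\tilde H(z,y)\,dy=\E\big[e^{\lambda Y}\varphi_{\tilde B}(z-\tilde X_s)\big],\\
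\dot G(z)&:=\int y\tilde H(z,y)\,dy=\E\big[Y\varphi_{\tilde B}(z-\tilde X_s)\big].
\end{align*}
These extend to entire functions of $z$, bounded by $Ce^{C(\lambda^2+|z|^2)}$. By symmetry,
\[
G_\lambda(0)=\E\big[\cosh(\lambda Y)\varphi_{\tilde B}(\tilde X_s)\big]\geq\tilde F_t'(0)\geq c .
\]
So \eqref{eq:growth} holds. Define $G^*_\lambda$ and $\dot G^*$ on $\R$ in the same way, with $H$ in place of $\tilde H$. Then
\begin{equation}\label{eq:star}
G^*_\lambda(z)=g'(z)e^{\lambda g(z)}\,\E\big[e^{\lambda^2B/2}\varphi_A(g(z))\big],\qquad\dot G^*=gG_0^*.
\end{equation}

Since $\xi$ and $\tilde\xi$ have the same margins,
\[
|\Delta(z,y)|\leq\min\{\delta,\P(X_t>|y|)\}\leq\sqrt\delta\,e^{-y^2/(8K)}.
\]
Integration by parts shows that the integrals of $G_\lambda-G^*_\lambda$ and $\dot G-\dot G^*$ over $(-\infty,z]$ equal, up to sign, $\lambda\int e^{\lambda y}\Delta(z,y)dy$ and $\int\Delta(z,y)dy$. They are therefore bounded by $C\sqrt\delta\,e^{C\lambda^2}$. By \eqref{eq:gder}, \eqref{eq:star} and Cauchy's estimate, their seventh derivatives in $z$ are bounded by $Ce^{C(\lambda^2+z^2)}$. Applying (I) on unit intervals, we get
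\begin{equation}\label{eq:close}
|(G_\lambda-G_\lambda^*)^{(j)}(z)|+|(\dot G-\dot G^*)^{(j)}(z)|\leq C\delta^{1/14}e^{C(\lambda^2+z^2)}
\end{equation}
for $z\in\R$ and $0\leq j\leq5$.

\emph{Step 2: $g$ and $f$ are almost linear at the origin.} Let $h=\dot G/G_0$, and let $E_\lambda$ be as in Lemma \ref{lem:entire}. It is a fixed polynomial in $\lambda$, the functions $G_0,G_{\pm\lambda},\dot G$, and their first derivatives. So it is entire and bounded by $Ce^{C(\lambda^2+|z|^2)}$. The same polynomial in the starred functions vanishes on $\R$, because \eqref{eq:star} gives $G^*_\lambda/G^*_{-\lambda}=e^{2\lambda g}$ and $\dot G^*/G^*_0=g$. By \eqref{eq:close},
\[
|E_\lambda(z)|\leq C\delta^{1/14}e^{C(\lambda^2+z^2)},\qquad z\in\R .
\]
For $R\geq1$, (II) with $\varrho=4R$ now gives
\[
|E_\lambda(z)|\leq e^{CR^2-cL},\qquad|\lambda|\leq R,\quad|z|\leq4R .
\]
Lemma \ref{lem:entire} thus applies with $R^2=cL/(C+C_1)$. By \eqref{eq:close}, the derivatives of $h$ and $g$ at $0$ agree through order five up to $O(\delta^{1/14})$. Repeating the argument with $X$ and $\tilde X$ interchanged, we conclude that
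\begin{equation}\label{eq:taylor}
|g'''(0)|+|g^{(5)}(0)|+|f'''(0)|+|f^{(5)}(0)|\leq C/L .
\end{equation}

\emph{Step 3: the variance.} The derivatives of $\Delta$ of order seven are bounded by $C$ on $[0,1]^2$. By (I), the Taylor coefficients of $H-\tilde H$ at the origin of order at most four are $O(\delta^{1/7})$. Since $f$ and $g$ are odd, \eqref{eq:H} and \eqref{eq:taylor} show that the corresponding coefficients of $\gamma p(\gamma z,y)-\tilde\gamma\,\tilde p(\tilde\gamma y,z)$ are $O(1/L)$. Taking the homogeneous parts of degrees two and four, we obtain for $m=1,2$
\begin{multline}\label{eq:forms}
\gamma\int\big(a\gamma^2z^2+b(y-\gamma z)^2\big)^m d\nu\\
=\tilde\gamma\int\big(a\tilde\gamma^2y^2+b(z-\tilde\gamma y)^2\big)^m d\tilde\nu+O(1/L).
\end{multline}
This holds coefficientwise, and hence uniformly for bounded complex $(z,y)$.

Define $\sigma\in[1/K,K]$ by $\sigma^2=\int a\,d\nu/\int b\,d\nu$, and define $\tilde\sigma$ likewise. Take $z=1/\gamma$ and $y=1+i\sigma$. The two quadratic forms in \eqref{eq:forms} become $a-\sigma^2b$ and $\tilde\gamma^2y^2(a-\omega b)$, where $\omega=-(z/(\tilde\gamma y)-1)^2$ is bounded. For $m=1$ the left-hand side vanishes, so $\omega=\tilde\sigma^2+O(1/L)$. For $m=2$ we then get
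\[
\gamma\int(a-\sigma^2b)^2d\nu=\tilde\gamma^5(1+i\sigma)^4\int(a-\tilde\sigma^2b)^2d\tilde\nu+O(1/L).
\]
Both integrals are non-negative. The argument $4\arctan\sigma$ of $(1+i\sigma)^4$ lies in a compact subset of $(0,2\pi)$ that depends only on $K$. It follows that $\int(a-\sigma^2b)^2d\nu\leq C/L$. Finally, $T_s/T_t=b/(a+b)$ when $(a,b)=(1/A,1/B)$, so
\[
\Var(T_s/T_t)\leq\E\Big(\frac{T_s}{T_t}-\frac1{1+\sigma^2}\Big)^2\leq C\int(a-\sigma^2b)^2d\nu\leq\frac CL.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The measure $\Q_N$ does not itself define a clock, because $a$ and $b$ can be negative. We remove an exponentially small part of it.

Fix a closed square $\mathcal B\subset(0,\infty)^2$, centered at $(\tau,b)=(1,1)$, on which $a=\tau+b^2-b$ and $b$ lie in $[1/K,K]$. Outside $\mathcal B$ we have $\mathcal J\geq c$. Since $\Q_1$ is a probability measure, $\Q_N(\mathcal B^c)\leq Ne^{-c(N-1)}$. Let $(\tau,b)$ have the law
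\[
k_N(ab)^{-1/2}\mathbf 1_{\mathcal B}\,d\Q_N ,
\]
where the normalizing constant satisfies $k_N\leq C$ for large $N$. Take $A=1/a$ and $B=1/b$. Then $X\in\mathcal M_K$.

The density of $(\tau,b)$ is at most $CNe^{-N(b-1)^2/2}$. Moreover, the derivative in $\tau$ of $T_s/T_t=b/(\tau+b^2)$ is bounded away from zero on $\mathcal B$. Changing variables and integrating over $b$, we see that $T_s/T_t$ has a density bounded by $C\sqrt N$. Hence
\begin{equation}\label{eq:varN}
\Var(T_s/T_t)\geq c_0/N
\end{equation}
for some $c_0>0$.

Put $\phi_1(x)=g_0^{-1}(x/\sqrt{2N})$ and $\phi_2(x)=x/\sqrt{2N}$. With $\alpha,\beta$ as in Lemma \ref{lem:mcmillan}, the density of $(\phi_1(X_s),\phi_2(X_t))$ is
\[
q_N(z,y)=\frac{Nk_N}{\pi}\,g_0'(z)\int_{\mathcal B}e^{-N(a\alpha+b\beta)}\,d\Q_N .
\]
Near the origin $0\leq I\leq2$ and $\sqrt2\,g_0'\geq1$. So Lemma \ref{lem:mcmillan} gives $m_N\leq1$ on a neighborhood of the origin in $[0,\infty)^2$ that does not depend on $N$. For a small fixed $\varrho>0$ and $(z,y)\in[-\varrho,\varrho]^2$, the Cauchy--Schwarz inequality then yields
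\[
\int_{\mathcal B^c}e^{-N(a\alpha+b\beta)}\,d\Q_N\leq\sqrt{m_N(2\alpha,2\beta)\,\Q_N(\mathcal B^c)}\leq Ce^{-cN}.
\]
Using Lemma \ref{lem:mcmillan} again, we have uniformly on this square
\[
q_N(z,y)=\frac{Nk_N}{\sqrt2\,\pi}\,e^{-N(I(z,y)-I(z,y)^2/2)}+O(Ne^{-cN}).
\]
The main term is symmetric in $(z,y)$. The complement of the square has probability at most $Ce^{-cN}$, because $T_t\leq2K$. Thus the total variation distance $d_N$ in the statement is at most $e^{-cN}$ for large $N$. By \eqref{eq:varN}, the choice $N=c_0/\varepsilon$ proves the first assertion.

The joint distribution functions of the two vectors differ by at most $d_N$, and so do their corresponding margins. Copulas are $1$-Lipschitz in each argument, so $\|\Gamma^\top-\Gamma\|\leq3d_N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Let $\varepsilon=4C/\log n$, with $C$ from Theorem \ref{thm:stable}. The sets of copulas allowed under the two hypotheses are then at distance at least $n^{-1/4}$.

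Let $\Gamma_0$ be the copula of the observed pair, and let $\Gamma_n$ be the empirical distribution function of the coordinatewise ranks divided by $n$. Let $e_n$ be the uniform distance between the empirical and true distribution functions of the observed pair. Each normalized rank is within $e_n$ of the corresponding probability integral transform, so $\|\Gamma_n-\Gamma_0\|\leq3e_n$. By Kiefer's inequality \cite{Kiefer}, $\P(\sqrt n\,e_n>x)\leq C'e^{-x^2}$ with $C'$ absolute. The test that selects the set of copulas closer to $\Gamma_n$ errs only if $3e_n\geq n^{-1/4}/2$. Hence $\mathcal R_n(\varepsilon)\to0$.

Now let $\varepsilon=c/(2\log n)$, with $c$ from Theorem \ref{thm:sharp}. That theorem provides one law under each hypothesis such that the two samples are within total variation distance $ne^{-c/\varepsilon}=1/n$. Hence $\mathcal R_n(\varepsilon)\geq1-1/n$ for large $n$.
\end{proof}

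\end{document}
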